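\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Epo}{\mathcal{E}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
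\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\begin{center}
\LARGE The latent distribution changes the minimax rate of Wasserstein GANs with local generators
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Haas and Richter analyse Wasserstein GANs for data of the form $g(Z)$, where each of the $d$ components of $g$ is a $\beta$-H\"older function of $t$ latent coordinates and $Z$ has an arbitrary known law. Their rates do not involve this law. We ask whether the optimal rate does, and show that it does. For $d>t\ge2$ and enough latent coordinates, the minimax Wasserstein risk under the least favourable latent law has the exact order $n^{-\beta/(2\beta+\theta)}$ with $\theta=(t-1)(d-2)/(d-1)$. The known bounds were $t-2\le\theta\le t$. We also find the rate for latent densities in $L^p$, for every $p\in[1,\infty]$ and H\"older critics of every order $\gamma\ge1$. For $t\ge3$ and latent densities in $C^a$ we find the Wasserstein exponent: it is the $t$-dimensional one if and only if $a\ge\frac{d-t}{d-1}\big(\frac{\beta}{t-2}-\frac{t-1}{2}\big)$. In particular, a latent density arbitrarily close to the uniform one can slow down estimation by a power of $n$. All upper bounds are attained by Wasserstein GANs and hold for absolutely regular time series.
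\end{abstract}

\section{Introduction}

A generative adversarial network models a distribution on $\R^d$ as the law $P_g$ of $g(Z)$. The latent variable $Z$ has a known law $\nu$ on $[0,1]^m$, and the generator $g$ is learned from data. A Wasserstein GAN (WGAN, cf.\ \cite{wgan}) chooses $g$ so that no member of a class of Lipschitz critics can distinguish $P_g$ from the observations.

Haas and Richter \cite{hr} study WGANs under a locality assumption: each component of $g$ is a $\beta$-H\"older function of only $t$ latent coordinates. Different components may use different, overlapping sets of coordinates, so $P_g$ need not be concentrated on a $t$-dimensional set. They allow any known $\nu$ and absolutely regular observations. Up to logarithms, they obtain the rate $n^{-\beta/(2\beta+t)}$ for a network distance, and for the distance generated by critics of H\"older order $\gamma=\beta d/t$.

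This rate is the same for all $\nu$, and the latent law looks like a harmless design choice. For local generators there is reason for doubt. Dependence between the latent coordinates passes information between components of $g(Z)$ that share no argument, and in general it cannot be absorbed into $g$ without destroying locality. We therefore ask:
\begin{quote}
\emph{Does the optimal rate depend on the latent law, although this law is known? If so, how regular must it be for the problem to behave like a $t$-dimensional one?}
\end{quote}

The closest earlier result is due to Chae \cite{chae}. For a class of composite generators containing the local ones, he proves the upper bound $n^{-\beta/(2\beta+t)}$ in the Wasserstein distance $W_1$, up to logarithms, and the lower bound $n^{-\beta/(2\beta+t-2)}$. St\'ephanovitch, Aamari and Levrard \cite{sal} attain the latter rate up to logarithms, and its analogue for H\"older critics, when $m=t$ and $\nu$ is uniform on the torus. It is also the rate for densities of smoothness $\beta-1$ in dimension $t$ (cf.\ \cite{nwb,ty}), and we call it the \emph{$t$-dimensional rate}. Local structure among the observed variables, in the form of graphical models, is treated in \cite{be,vta}. To our knowledge, the effect of $\nu$ on the minimax rate has not been determined. We add the following results.
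\begin{enumerate}
\item We find the exact order of the minimax $W_1$-risk under the least favourable latent law. It lies strictly between the two bounds of \cite{chae}.
\item We find the corresponding rate for latent densities in $L^p$, $1\le p\le\infty$, and all $\gamma\ge1$. There are three regimes, and the bounds match up to constants except at the two transition points.
\item For $t\ge3$ we find the $W_1$-exponent for H\"older latent densities, and with it the exact smoothness that guarantees the $t$-dimensional exponent.
\end{enumerate}

The upper bounds combine several classical tools: minimum distance selection \cite{yat}, in a form close to the critics of \cite{chae}; multiscale bounds on randomly shifted grids \cite{it,wb}; the coding of H\"older functions \cite{kt} and of sets with smooth boundary \cite{dudley}; and Maurey's empirical method \cite{pisier}. The new step is an entropy bound for the masses that $P_g$ gives to the cells of a shifted grid. It encodes each component of $g$ only near its level sets, and lets all components share one Monte Carlo sample. The lower bounds use a latent density that turns fine oscillations of a $t$-variate function into coarse oscillations of a $d$-variate density.

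Section \ref{sec:model} introduces the model and the estimator. Section \ref{sec:rough} treats rough latent laws and Section \ref{sec:smooth} smooth ones. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

We use the following notation. For $s>0$ and $r=\lceil s\rceil-1$,
\[
\|f\|_{C^s}=\sum_{|\alpha|\le r}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=r}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|_\infty^{s-r}}.
\]
We write $Pf=\int f\,dP$, $z_S=(z_v)_{v\in S}$, and $|\cdot|_1$ for the $\ell^1$-norm. A number is \emph{dyadic} if it equals $2^{-k}$ for an integer $k\ge0$. The dyadic cubes of side $h$ partition the unit cube and are called $h$-cubes. Constants $c,C$ and those in $\lesssim,\asymp$ depend only on the fixed parameters of the statement, never on $n$, $g$ or $\nu$.

\section{The model and the Wasserstein GAN estimator}\label{sec:model}

\subsection{Model assumptions}

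Throughout, $\beta\ge1$, $\gamma\ge1$, $K>0$, $2\le t<d$, $m\ge t$ and $n\ge2$. Our $m$ and $t$ are the $d_Z$ and $d_g$ of \cite{hr}.

\begin{defi}[Local generators, cf.\ {\cite[Definition 2.1]{hr}}]
Let $\cG$ be the set of maps $g:[0,1]^m\to\R^d$ such that each component $g_b$ depends only on $z_{S_b}$, for some set $S_b$ of $t$ indices, and satisfies $\|g_b\|_{C^\beta}\le K$.
\end{defi}

The sets $S_b$ are unknown. All laws $P_g$ are supported in $\cX=[-K,K]^d$.

\begin{defi}[Latent laws]
Fix $A>0$. For $1\le p\le\infty$, let $\cZ_p$ be the set of laws on $[0,1]^m$ with a density $q$ such that $\|q-1\|_{L^p}\le A$. For $a>0$, let $\cZ^a$ be the set of those with $\|q-1\|_{C^a}\le A$.
\end{defi}

The radius $A$ may be arbitrarily small or large. The loss is
\[
W^\gamma(P,Q)=\sup\{Pf-Qf:\ f:\R^d\to\R,\ \|f\|_{C^\gamma}\le1\}.
\]
Up to constants this is the distance $W_1^\gamma$ of \cite{hr}, and $W^1\asymp W_1$ for laws on $\cX$. The minimax risk under the latent law $\nu$ is
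\[
\risk_n(\nu)=\inf_{\hat P}\sup_{g\in\cG}\E\,W^\gamma(\hat P,P_g),
\]
where $\hat P$ is computed from $n$ independent observations of $P_g$ and may depend on $\nu$.

\subsection{The WGAN estimator}

Let $\cR_G$ be a set of ReLU generators and $\cR_D$ a set of 1-Lipschitz ReLU critics. Let $Z_1,\dots,Z_{n\Epo}$ be independent draws from $\nu$, independent of the data $X_1,\dots,X_n$. The WGAN estimator is
\begin{equation}\label{eq:wgan}
\hat g_n\in\argmin_{g\in\cR_G}\max_{f\in\cR_D}\Big\{\frac1n\sum_{i=1}^nf(X_i)-\frac1{n\Epo}\sum_{i=1}^{n\Epo}f(g(Z_i))\Big\}.
\end{equation}
Denote by $\beta_X(k)$ the coefficients of absolute regularity of $(X_i)$, with $\beta_X(0)=1$, and fix $B_X\ge1$.

\begin{defi}
A rate $r_n$ is \emph{attained by a WGAN} on a class $\cZ$ of latent laws if, for all $n$ and $\nu\in\cZ$, there are finite sets $\cR_G,\cR_D$ and an integer $\Epo$ such that
\[
\E\,W^\gamma(P_{\hat g_n},P_{g^*})\lesssim r_n
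\]
for every $g^*\in\cG$ and every strictly stationary process with marginal law $P_{g^*}$ and $\sum_{k\ge0}\beta_X(k)\le B_X$.
\end{defi}

This covers the mixing assumption of \cite{hr}, and it implies $\sup_{\nu\in\cZ}\risk_n(\nu)\lesssim r_n$. As in \cite{chae} and \cite[Theorem 4.1]{sal}, our critic classes are theoretical objects. We make no claim about network sizes or computing time.

\section{Theoretical results for rough latent distributions}\label{sec:rough}

Put
\[
r_n(s,D)=n^{-\frac{s+\gamma-1}{2s+D-2}},
\]
so that $r_n(\beta,t)$ is the $t$-dimensional rate for $\gamma<t/2$. For $p\in[1,\infty]$ define
\[
\vartheta=\min\Big\{1-\frac1p,\frac12\Big\},\quad \kappa=(t-1)\vartheta,\quad
s_p=\beta\,\frac{d-1}{t-1}+\vartheta(d-t),\quad
\gamma_p=1+\frac{(t-2)\kappa-\beta}{2\beta+2\kappa+t-1}.
\]
Then $\gamma_p<t/2$, and
\begin{equation}\label{eq:rate}
\rho_n:=\max\{r_n(\beta,t),\,r_n(s_p,d),\,n^{-1/2}\}=
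\begin{cases}
r_n(\beta,t),&\gamma\le\gamma_p,\\
r_n(s_p,d),&\gamma_p\le\gamma\le d/2,\\
n^{-1/2},&\gamma\ge d/2.
\end{cases}
\end{equation}

\begin{thm}\label{thm:rough}
Let $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $\gamma\notin\{\gamma_p,d/2\}$, the rate $\rho_n$ is attained by a WGAN on $\cZ_p$. At the two excluded values, $\rho_n\log^3n$ is attained. For $p=1$, both statements hold on the class of all laws on $[0,1]^m$.
\item[(ii)] If $m\ge d+t-1$, then $\sup_{\nu\in\cZ_p}\risk_n(\nu)\gtrsim\rho_n$.
\item[(iii)] If $m\ge d+t-1$, there is one $\nu\in\cZ_p$ with $\risk_n(\nu)\gtrsim r_n(s_p,d)/\log^2n$ for all $n$.
\end{itemize}
\end{thm}

For the Wasserstein distance this gives the following.

\begin{cor}\label{cor:w1}
Let $\gamma=1$.
\begin{itemize}
\item[(i)] If $m\ge d+t-1$, then, with the supremum taken over all latent laws,
\[
\sup_\nu\risk_n(\nu)\asymp n^{-\frac{\beta}{2\beta+\theta}},\qquad\theta=\frac{(t-1)(d-2)}{d-1}\in(t-2,\,t-1).
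\]
\item[(ii)] If $m\ge2t$, then $\sup_{\nu\in\cZ_p}\risk_n(\nu)=n^{-\beta/(2\beta+t-2)+o(1)}$ if and only if $\beta\le\vartheta(t-1)(t-2)$.
\end{itemize}
\end{cor}

\textbf{Remark on dimensionality.} Whatever the latent law and the dimensions $d$ and $m$, the $W_1$-exponent exceeds $\beta/(2\beta+t-1)$. So the exponent $\beta/(2\beta+t)$ of \cite{hr,chae} is never optimal on $\cG$. On the other hand, the worst-case exponent does depend on $d$. For $m\ge d+t-1$, the parametric rate requires $\gamma\ge d/2$, as it does without any structural assumption. This is so even if $t=2$, $\beta$ is large and the latent density is almost constant.

\textbf{Remark on the effective smoothness.} In the middle regime the model is as hard as that of $s_p$-smooth generators of $d$ variables. The reason is the following. The grid cell that contains $g(Z)$ is determined by level sets of the components of $g$. For a typical grid of mesh $h$, these level sets have $\delta^{1-t}/h$ degrees of freedom at latent resolution $\delta$. A dependent latent law can spread them over all $h^{-d}$ cells when $\delta^{t-1}=h^{d-1}$. The resulting displacement of mass is $\delta^\beta=h^{\beta(d-1)/(t-1)}$, and an $L^p$-bound on the density damps it by the factor $h^{\vartheta(d-t)}$.

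\section{Theoretical results for smooth latent distributions}\label{sec:smooth}

The rate in Theorem \ref{thm:rough} stops improving at $p=2$. Smoothness of the latent density improves it further. For $t\ge3$ put
\[
s^a=(\beta+a)\frac{d-1}{t-1}+\frac{d-t}2,\qquad
a_c=\frac{d-t}{d-1}\Big(\frac\beta{t-2}-\frac{t-1}2\Big).
\]
The inequality $a\ge a_c$ is equivalent to $s^a/(d-2)\ge\beta/(t-2)$. Hence, for $\gamma=1$,
\[
\rho_n':=\max\{r_n(\beta,t),r_n(s^a,d)\}=
\begin{cases}
n^{-s^a/(2s^a+d-2)},&a\le a_c,\\
n^{-\beta/(2\beta+t-2)},&a\ge a_c.
\end{cases}
\]

\begin{thm}\label{thm:smooth}
Let $\gamma=1$, $t\ge3$ and $a>0$.
\begin{itemize}
\item[(i)] For every $\tau>0$, the rate $n^\tau\rho_n'$ is attained by a WGAN on $\cZ^a$.
\item[(ii)] If $m\ge d+t-1$, then $\sup_{\nu\in\cZ^a}\risk_n(\nu)\gtrsim\rho_n'$.
\item[(iii)] If $m\ge d+t-1$, there is one $\nu\in\cZ^a$ with $\risk_n(\nu)\gtrsim r_n(s^a,d)/\log^2n$ for all $n$.
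\end{itemize}
\end{thm}

\textbf{Remark on stability.} Let $t\ge3$ and $m\ge d+t-1$. If $\beta\le(t-1)(t-2)/2$, every square integrable latent density allows the $t$-dimensional exponent. If $\beta>(t-1)(t-2)/2$, then $a_c>0$. Densities in $C^{a_c}$ still allow this exponent. But for every $a\in(0,a_c)$, each $C^a$-neighbourhood of the uniform density contains a fixed density under which all estimators are slower by a power of $n$. Since $a_c$ grows linearly in $\beta$, no finite smoothness of the latent density suffices for all $\beta$. Table \ref{tab} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Latent law & arbitrary & $L^p$, $p\le2$ & $L^p$, $p\ge2$ & $C^a$, $a\le1$ & $C^a$, $a\ge1$\\
\midrule
Exponent & $\dfrac25$ & $\dfrac{8p-2}{19p-4}$ & $\dfrac7{17}$ & $\dfrac{7+2a}{17+4a}$ & $\dfrac37$\\
\bottomrule
\end{tabular}
\caption{Worst-case minimax $W_1$-exponents for $t=3$, $d=5$, $m\ge7$ and $\beta=3$. Here $a_c=1$. The bounds of \cite{chae} are $1/3$ and $3/7$.}
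\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

For local generators, the latent law enters the minimax exponent even though it is known. We have determined the worst-case exponent for arbitrary laws, for $L^p$-densities and, in $W_1$ with $t\ge3$, for H\"older densities. Serial dependence with summable mixing coefficients costs only a constant factor.

The upper bounds hold in every latent dimension, but the matching lower bounds need $m\ge d+t-1$. For smaller $m$, Proposition \ref{prop:lower} gives a weaker bound. Theorem \ref{thm:smooth} identifies the exponent and not the exact order. We also do not know whether a WGAN whose critics range over a standard network architecture attains these rates.

\appendix

\section{Error decomposition}

\subsection{Basic inequality}

Let $\hat P_n$ be the empirical law of the data and $P$ their marginal law.

\begin{lem}\label{lem:max}
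Let $\cF$ be a finite set of functions bounded by $1$, and $H=\log(2|\cF|)$. Then
\[
\E\max_{f\in\cF}|(\hat P_n-P)f|\lesssim\sqrt{H/n}.
\]
\end{lem}

\begin{proof}
We may assume $H\le n$. Cut the sample into blocks of length $k=\lceil\sqrt{n/H}\rceil$. By Berbee's coupling (cf.\ \cite[Chapter 5]{rio}), the odd blocks can be replaced by independent blocks with the same laws, each block being changed with probability at most $\beta_X(k)\le B_X/k$. The same holds for the even blocks. Since $|\mathrm{Cov}(f(X_i),f(X_{i+j}))|\le4\beta_X(j)$, a block sum has variance at most $8B_Xk$. Bernstein's maximal inequality now bounds the expectation by $C(\sqrt{H/n}+kH/n+1/k)$.
\end{proof}

\begin{prop}[Basic inequality]\label{prop:basic}
Let $(\cF_j)$ be finitely many finite symmetric sets of continuous functions $\cX\to[-1,1]$, and let $\lambda_j,\ep>0$. Suppose that
\begin{equation}\label{eq:norming}
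W^\gamma(P_g,P_{g'})\le\ep+\sum_j\lambda_j\max_{f\in\cF_j}(P_g-P_{g'})f\qquad\text{for all }g,g'\in\cG.
\end{equation}
Then for suitable finite $\cR_G,\cR_D$ and $\Epo$, the estimator \eqref{eq:wgan} satisfies, for all $g^*\in\cG$,
\[
\E\,W^\gamma(P_{\hat g_n},P_{g^*})\lesssim\ep+\sum_j\lambda_j\sqrt{\log(2|\cF_j|)/n}.
\]
\end{prop}

\begin{proof}
Approximate each sum $\sum_j\lambda_jf_j$, $f_j\in\cF_j$, within $\ep$ on $\cX$ by a ReLU network, keeping the resulting set $\cF$ symmetric. Let $L\ge1$ bound the Lipschitz constants in $\cF$, and put $\cR_D=\cF/L$. As $\cG$ is totally bounded, there is a finite set $\cR_G$ of $\cX$-valued ReLU networks within Hausdorff distance $\ep/L$ of $\cG$ in the supremum norm.

Write $d_\cF(P,Q)=\max_{f\in\cF}(P-Q)f$. By \eqref{eq:norming}, $W^\gamma(P_g,P_{g^*})\le d_\cF(P_g,P_{g^*})+C\ep$ for $g\in\cR_G$. Let $\hat P^g$ be the empirical law of the $g(Z_i)$. Since $\hat g_n$ minimizes $d_\cF(\hat P_n,\hat P^g)$,
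\[
d_\cF(P_{\hat g_n},P_{g^*})\le\min_{g\in\cR_G}d_\cF(P_g,P_{g^*})+2d_\cF(\hat P_n,P_{g^*})+2\max_{g\in\cR_G}d_\cF(\hat P^g,P_g).
\]
The first term is $O(\ep)$. The last has mean at most $\ep$ for large $\Epo$, because both classes are finite. Finally, $d_\cF(\hat P_n,P_{g^*})\le2\ep+\sum_j\lambda_j\max_{\cF_j}(\hat P_n-P_{g^*})f$, and Lemma \ref{lem:max} applies.
\end{proof}

\subsection{Critics from sketches}

For a dyadic $\omega$, let the \emph{shift} $u$ be uniform on $\U=(\omega\Z\cap[0,1))^d$. Its coordinates are independent. For dyadic $\ell\ge\omega$ and an interval $J$ of length $|J|\ge\omega$,
\begin{equation}\label{eq:hit}
\PP_u\big(J\text{ meets }u_b+\ell\Z\big)\le2|J|/\ell.
\end{equation}
A \emph{feature family} consists of measurable maps $\Psi_u$, $u\in\U$, from $\R^d$ to a finite-dimensional space, with $|\Psi_u|_1\le1$. We bound the entropy of the vectors $P_g\Psi_u$ by means of a randomized code.

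\begin{defi}
Let $H\ge1$ and $e>0$. An \emph{$(H,e)$-sketch} of a feature family consists of a random seed $\zeta$ independent of $u$, an encoder that maps $(g,u,\zeta)$ to a binary string, and a decoder that maps the string and $(u,\zeta)$ to a vector $\hat v$. For every $g\in\cG$, the mean length of the string must be at most $H$, and $\E_{u,\zeta}|\hat v-P_g\Psi_u|_1\le e$. Both maps may depend on $\nu$.
\end{defi}

\begin{lem}\label{lem:critics}
Given an $(H,e)$-sketch and $w\ge1$, there are symmetric sets $\cF_u$ of functions $\langle\sigma,\Psi_u\rangle$, $|\sigma|_\infty\le1$, with $\log|\cF_u|\lesssim wH$ and the following property. For all $g,g'\in\cG$,
\begin{equation}\label{eq:critics}
|(P_g-P_{g'})\Psi_u|_1\le\max_{f\in\cF_u}(P_g-P_{g'})f+128\,we
\end{equation}
holds for all but a fraction $1/w$ of the shifts.
\end{lem}

\begin{proof}
Call $g$ good for $u$ if, given $u$, the mean length is at most $4wH$ and the mean error at most $4we$. Each $g$ is good for all but a fraction $1/(2w)$ of the shifts.

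Fix $u$. For a good $g$, with probability at least $1/2$ the seed gives length at most $16wH$ and error at most $16we$. Take $N$ good generators whose vectors $v_i=P_{g_i}\Psi_u$ are more than $32we$ apart. Some seed works for at least $N/2$ of them, and their strings must then be distinct. Hence $N\le2^{16wH+2}$.

Choose a maximal such family, and let $\cF_u$ consist of $0$ and the functions $\langle\sign(v_i-v_{i'}),\Psi_u\rangle$. If $g$ and $g'$ are good, their vectors lie within $32we$ of some $v_i$ and $v_{i'}$. This gives \eqref{eq:critics}.
\end{proof}

If $\Psi_u$ has $N$ entries, we may instead use all $2^N$ sign vectors $\sigma$. Then \eqref{eq:critics} holds for every $u$ with $e=0$. We call these the \emph{full critic sets}.

\section{Entropy bounds}

\subsection{Coding near level sets and shared sampling}

For a dyadic cube $Q\subset[0,1]^{S_b}$ of side $\varrho$, let $p_Q$ be the Taylor polynomial of $g_b$ of degree $\lceil\beta\rceil-1$ at the lower corner of $Q$, with the coefficient of order $\alpha$ rounded to $\varrho^{\beta-|\alpha|}\Z$. By Taylor's theorem there is $C_0\ge1$ such that
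\begin{equation}\label{eq:taylor}
|\partial^\alpha(g_b-p_Q)|\le C_0\varrho^{\beta-|\alpha|}\quad\text{on }Q,\qquad|\alpha|<\beta.
\end{equation}
Thus the derivatives of $p_Q$ are bounded on $Q$. There are $O(1)$ possible polynomials for the unit cube and, given $p_Q$, only $O(1)$ for each child of $Q$ (cf.\ \cite{kt}).

\begin{lem}\label{lem:tree}
Fix $C_1\ge0$ and let $\ell,\delta\ge\omega$ be dyadic. There is a self-delimiting string, depending on $(g,u)$ and of mean length $O(\delta^{1-t}/\ell)$, that determines for each $b$ the set $S_b$, a function $\tilde g_b$ of $z_{S_b}$ and a union $\Delta_b$ of $\delta$-cubes of $[0,1]^{S_b}$. These depend on $u$ only through $u_b$, and for every $\delta$-cube $Q$:
\begin{itemize}
\item[(a)] if $Q\subset\Delta_b$, then $\tilde g_b=p_Q$ on $Q$;
\item[(b)] otherwise, $g_b(Q)\cup\tilde g_b(Q)$ lies in an interval at distance more than $C_1\delta$ from $u_b+\ell\Z$.
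\end{itemize}
Moreover, $\PP_u(z\in\Delta_b)\lesssim\delta/\ell$ for every $z$.
\end{lem}

\begin{proof}
Starting from the unit cube, split a cube $Q$ of side $\varrho>\delta$ into its children whenever
\[
\dist(g_b(Q),u_b+\ell\Z)\le(C_0+C_1)\varrho.
\]
Put $\tilde g_b=p_Q$ on each leaf $Q$, and let $\Delta_b$ be the union of the leaves of side $\delta$. Then (a) holds, and (b) follows from \eqref{eq:taylor} and $\beta\ge1$.

The set $g_b(Q)$ is an interval of length $O(\varrho)$. By \eqref{eq:hit}, a given cube of side $\varrho$ is split with probability $O(\varrho/\ell)$. This proves the last claim. As $t\ge2$, it also bounds the mean number of split cubes by $C\sum_{\varrho>\delta}\varrho^{1-t}/\ell\lesssim\delta^{1-t}/\ell$. The tree and its polynomials are encoded from the root with $O(1)$ bits per node.
\end{proof}

We also regard $\Delta_b$ as a subset of $[0,1]^m$. The seed consists of independent uniform points $\zeta^1,\dots,\zeta^T$ of $[0,1]^m$. For each $h$-cube $Q\subset[0,1]^m$ with lower corner $z_Q$, we call $z_Q+h\zeta^i$, $i\le T$, the \emph{sample points}. The same seed is used in all cubes. Therefore
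\begin{equation}\label{eq:proj}
\text{the $Th^{-m}$ sample points have at most $Th^{-t}$ distinct projections on each $[0,1]^{S_b}$.}
\end{equation}

\begin{lem}\label{lem:mc}
Let $1\le p\le2$. Let $F$ be a vector-valued function on $[0,1]^m$ such that, on each $h$-cube, only $O(1)$ entries are not identically zero. Put $I_T(F)=h^mT^{-1}\sum_{Q,i}F(z_Q+h\zeta^i)$. Then
\[
\E_\zeta\Big|I_T(F)-\int F\,dz\Big|_1\lesssim T^{1/p-1}\Big(\int|F|_1^p\,dz\Big)^{1/p}.
\]
\end{lem}

\begin{proof}
Independent centred variables satisfy $\E|\sum_i\xi_i|^p\le2\sum_i\E|\xi_i|^p$ by \cite{vbe}. Applied to each entry, this bounds the mean error on $Q$ by $Ch^mT^{1/p-1}(h^{-m}\int_Q|F|_1^p)^{1/p}$. Sum over $Q$ and use Jensen's inequality.
\end{proof}

\subsection{A sketch for rough latent laws}

Let $\cC_{h,u}$ be the partition of $\R^d$ into the cells $u+h(i+[0,1)^d)$, $i\in\Z^d$. For fixed $u$ and dyadic $h$ these partitions are nested.

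\begin{lem}\label{lem:rough}
Let $\nu\in\cZ_p$, or let $\nu$ be arbitrary and $p=1$. Let $\ell\le h$ and $\delta$ be dyadic, with $\omega\le\ell\wedge\delta^\beta$. Let $\varphi_u:\R^d\to[-1,1]$ be constant on the cells of $\cC_{\ell,u}$, and put $\Psi_u=(\varphi_u\one_G)_G$, where $G$ runs over the cells of $\cC_{h,u}$ that meet $\cX$. This family has an $(H,e)$-sketch with
\[
H\lesssim\frac{\delta^{1-t}}\ell,\qquad e\lesssim\frac{\delta^\beta}\ell\Big(1\wedge\frac\delta h\Big)^\kappa.
\]
\end{lem}

\begin{proof}
We may assume $p\le2$, so that $\vartheta=1-1/p$. Send the string of Lemma \ref{lem:tree} with $C_1=0$. Define the labels $L_b=\lfloor(g_b-u_b)/\ell\rfloor$, and define $\tilde L_b$ in the same way from $\tilde g_b$. The vector $\Psi_u(g(z))$ is a known function of $(L_b(z))_{b\le d}$.

Let $\Delta_b'$ be the part of $\Delta_b$ on which $\dist(\tilde g_b,u_b+\ell\Z)\le C_0\delta^\beta$. The decoder knows this set, and $L_b=\tilde L_b$ outside it. On $\Delta_b'$ we have $\dist(g_b,u_b+\ell\Z)\le2C_0\delta^\beta$. So, with $\eta=\delta^\beta/\ell$ and $\Delta'=\bigcup_b\Delta_b'$,
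\begin{equation}\label{eq:thin}
\PP_u(z\in\Delta')\lesssim1\wedge\eta,\qquad|L_b-\tilde L_b|\le1+C_0\eta.
\end{equation}
If $p=1$ or $\delta>h$, the decoder returns $\int\Psi_u(\tilde g)\,d\nu$. The error is at most $2\nu(\Delta')$, whose mean is $O(\eta)$.

Now let $p>1$ and $\delta\le h$. Put $T=\lceil h^t\delta^{1-t-\beta}\rceil\le2h^t\delta^{1-t-\beta}$. For each $b$, send also $L_b-\tilde L_b$ at the projected sample points that lie in $\Delta'_b$. Their positions are known to the decoder. By \eqref{eq:proj} and \eqref{eq:thin}, the mean number of additional bits is at most
\[
CTh^{-t}(1\wedge\eta)(1\vee\eta)\lesssim\delta^{1-t}/\ell.
\]
The decoder now knows $F=(\Psi_u(g)-\Psi_u(\tilde g))\,q$ at all sample points, and returns $\int\Psi_u(\tilde g)\,d\nu+I_T(F)$.

The map $g$ is Lipschitz, and at each point either $L_b=\tilde L_b$ or $|g_b-\tilde g_b|\le C_0h$. Hence $F$ satisfies the assumption of Lemma \ref{lem:mc}. Also $|F|_1\le2q\one_{\Delta'}$. By Jensen's inequality and \eqref{eq:thin}, the mean error is at most
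\[
CT^{-\vartheta}\Big(\E_u\int_{\Delta'}q^p\Big)^{1/p}\lesssim T^{-\vartheta}\eta^{1-\vartheta}=\eta\,(T\eta)^{-\vartheta}.
\]
It remains to note that $T\eta\ge h^t\delta^{1-t}/\ell\ge(h/\delta)^{t-1}$.
\end{proof}

\subsection{A sketch for smooth latent laws}

To exploit smoothness of $q$, we soften the cell boundaries at scale $\delta$.

\begin{lem}\label{lem:smooth}
Let $\nu\in\cZ^a$ and $\tau>0$. Let $\omega\le\delta\le h$ be dyadic with $\delta\gtrsim1/n$. Let $\psi$ be a smooth map from $\R$ to probability vectors such that:
\begin{itemize}
\item on each interval of length $h$, only $O(1)$ entries are not identically zero;
\item $\psi$ is locally constant outside $h\Z+[-C_1\delta,C_1\delta]$;
\item $|\psi^{(k)}|_1=O(\delta^{-k})$ for each fixed $k$.
\end{itemize}
Put $\Psi_u(x)=\bigotimes_{b\le d}\psi(x_b-u_b)$, omitting the entries that vanish on $\cX$. This family has an $(H,e)$-sketch with
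\[
H\lesssim n^{\tau}\frac{\delta^{1-t}}h,\qquad he\lesssim\delta^{\beta+a}\Big(\frac\delta h\Big)^{\frac{t-1}2}+\frac{\delta^{2\beta}}h+\frac1n.
\]
\end{lem}

\begin{proof}
We work with all entries and let the decoder discard the omitted ones. Send the string of Lemma \ref{lem:tree} with $\ell=h$. Put $\psi_b=\psi(g_b-u_b)$, $\tilde\psi_b=\psi(\tilde g_b-u_b)$ and $D_b=\psi_b-\tilde\psi_b$. Then $|D_b|_1\lesssim\delta^{\beta-1}\one_{\Delta_b}$. On each $h$-cube, all these functions have $O(1)$ non-zero entries. Telescoping twice, with the tensor factors kept in their natural order, gives
\[
\bigotimes_b\psi_b=\bigotimes_b\tilde\psi_b+\sum_bD_b\otimes G_b+R,\qquad G_b=\bigotimes_{b'\ne b}\tilde\psi_{b'},\qquad|R|_1\le\sum_{b<b'}|D_b|_1|D_{b'}|_1.
\]
The decoder can integrate the first term. Since the $u_b$ are independent, $\E_u\int|R|_1\,d\nu\lesssim(\delta^\beta/h)^2$. It remains to approximate $\int D_b\otimes qG_b\,dz$.

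On each $\delta$-cube, the derivatives of $G_b$ of order $k$ are $O(\delta^{-k})$. Take a dyadic $\delta'\le\delta$ with $\delta'\asymp n^{-\tau/(2t)}\delta$. On each $\delta'$-cube, a Taylor polynomial of large fixed degree approximates $G_b$ within $O(n^{-a})=O(\delta^a)$. A Taylor polynomial approximates $q$ there within $O(\delta^a)$ as well. Thus
\[
qG_b=\Pi_b+E_b,\qquad|E_b|_1\lesssim\delta^a,
\]
where $\Pi_b$ is bounded and is a polynomial of bounded degree on each $\delta'$-cube. The decoder knows $\Pi_b$ and $E_b$.

For every $\delta'$-cube in $\Delta_b\subset[0,1]^{S_b}$, send the averages of $D_b$ against the rescaled monomials up to that degree, with precision $1/n$. This determines $\int D_b\otimes\Pi_b$ within $O(1/n)$. It takes $O(\log n)$ bits per cube, and the mean number of cubes is $O(\delta'^{-t}\delta/h)=O(n^{\tau/2}\delta^{1-t}/h)$.

Finally let $T=(h/\delta)^t$, and send $D_b$ with precision $1/n$ at the projected sample points in $\Delta_b$. By \eqref{eq:proj} their mean number is $O(\delta^{1-t}/h)$. This determines $I_T(D_b\otimes E_b)$ within $O(1/n)$. By Lemma \ref{lem:mc} with $p=2$, the mean sampling error is at most
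\[
CT^{-1/2}\delta^{\beta-1+a}(\delta/h)^{1/2}=Ch^{-1}\delta^{\beta+a}(\delta/h)^{(t-1)/2}.\qedhere
\]
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:rough}(i)]
Let $\underline h$ be the largest dyadic number not exceeding $1/n$. Below, $h$ runs over the dyadic numbers in $[\underline h,1]$.

Suppose first that $\gamma\ge d/2$. On $\cX$, the unit ball of $C^\gamma$ has an $h^\gamma$-net of log-cardinality $O(h^{-d})$ by \cite{kt}. Chaining along these nets gives \eqref{eq:norming} with $\ep\asymp1/n$, $\lambda_h\asymp h^\gamma$ and $\log|\cF_h|\lesssim h^{-d}$. Proposition \ref{prop:basic} gives the bound $Cn^{-1/2}\sum_hh^{\gamma-d/2}$, as required. From now on, let $\gamma<d/2$.

\emph{Step 1: reduction to features.} Fix $u$, and let $\pi_hx$ be the lower corner of the cell of $\cC_{h,u}$ containing $x$. For $\|f\|_{C^\gamma}\le1$, let $f_h$ be the cellwise Taylor polynomial of degree $\lceil\gamma\rceil-1$ at these corners, and put $f_2=0$. Then $|f-f_h|\lesssim h^\gamma$. On each cell, $f_h-f_{2h}$ is a polynomial bounded by $Ch^\gamma$. So its coefficients in the basis
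\[
\phi_{h,\alpha}(x)=\big((x-\pi_hx)/h\big)^\alpha,\qquad|\alpha|<\gamma,
\]
are $O(h^\gamma)$. For $j=(h,\alpha,k)$ with $k\ge0$ and $\ell_j=2^{-k}h\ge\underline h$, define
\[
\varphi_{j,u}=\phi_{h,\alpha}\circ\pi_h\quad(k=0),\qquad
\varphi_{j,u}=\gamma^{-1}2^k\big(\phi_{h,\alpha}\circ\pi_{\ell_j}-\phi_{h,\alpha}\circ\pi_{2\ell_j}\big)\quad(k\ge1).
\]
These functions are bounded by $1$ and constant on the cells of $\cC_{\ell_j,u}$. Let $\Psi_{j,u}$ be the associated features of Lemma \ref{lem:rough}. As $|\phi_{h,\alpha}-\phi_{h,\alpha}\circ\pi_{\underline h}|\lesssim\underline h/h$, the remainders add up to $O(\log n/n)$. Hence, for every $u$,
\begin{equation}\label{eq:multi}
W^\gamma(P_g,P_{g'})\lesssim n^{-1/2}+\sum_j\lambda_j|(P_g-P_{g'})\Psi_{j,u}|_1,\qquad\lambda_j=2^{-k}h^\gamma.
\end{equation}

\emph{Step 2: choice of resolution.} Put $h_0=n^{-1/(2\beta+t-2)}$ and $h_*=n^{-1/(2s_p+d-2)}>h_0$. For $h\le h_*$, let $\delta(h)\in(0,1]$ solve
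\[
\delta^\beta(1\wedge\delta/h)^\kappa=(h\delta^{1-t}/n)^{1/2}.
\]
Explicitly, $\delta(h)^{2\beta+t-1}=h/n$ for $h\le h_0$, and $\delta(h)^{2\beta+2\kappa+t-1}=h^{1+2\kappa}/n$ for $h\ge h_0$. In particular, $\delta(h_0)=h_0$ and $\delta(h_*)=h_*^{(d-1)/(t-1)}$. Define
\[
\ep(h)=h^{\gamma-1}\big(h\,\delta(h)^{1-t}/n\big)^{1/2}\quad(h\le h_*),\qquad\ep(h)=h^{\gamma-d/2}n^{-1/2}\quad(h\ge h_*).
\]
This function is continuous, with $\ep(h_0)=r_n(\beta,t)$ and $\ep(h_*)=r_n(s_p,d)$. On $(0,h_0]$, $[h_0,h_*]$ and $[h_*,1]$ it is proportional to a power of $h$, with respective exponents
\[
\gamma-\frac{\beta+t-1}{2\beta+t-1}>0,\qquad\gamma-\gamma_p,\qquad\gamma-\frac d2<0.
\]
Put $v_h=1+\min\{\log^2(h/h_0),\log^2(h/h_*)\}$. Then $\sum_h1/v_h\lesssim1$, and
\begin{equation}\label{eq:sum}
\sum_hv_h\,\ep(h)\lesssim\begin{cases}\rho_n,&\gamma\ne\gamma_p,\\ \rho_n\log^3n,&\gamma=\gamma_p.\end{cases}
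\end{equation}

\emph{Step 3: the critics.} Let $w_j=C_2(1+k)^2v_h$, with $C_2\ge1$ so large that $\sum_j1/w_j\le1/2$. For $h<h_*$ choose a dyadic $\delta_j\asymp2^{-k/t}\delta(h)$. Choose $\omega$ below $\underline h/n$ and all $\delta_j^\beta$, with $\log(1/\omega)\lesssim\log n$. Lemmas \ref{lem:rough} and \ref{lem:critics} give sets $\cF_{j,u}$ and errors $e_j$ with
\[
\lambda_jw_je_j\lesssim w_j2^{-k/t}\ep(h),\qquad
\lambda_j\sqrt{\log(2|\cF_{j,u}|)/n}\lesssim w_j2^{-k/(2t)}\ep(h).
\]
For $h\ge h_*$ use the full critic sets. The features have $O(h^{-d})$ entries, so the same two bounds hold.

These critics are constant on the cells of $\cC_{\underline h,u}$. They become continuous after multiplication by
\[
\chi_u(x)=1\wedge\omega^{-1}\min_b\dist(x_b,u_b+\underline h\Z).
\]
Let $\cF_j=\{\chi_uf:u\in\U,\ f\in\cF_{j,u}\}$, and fix $g,g'$. By \eqref{eq:hit} and Markov's inequality, $(P_g+P_{g'})(1-\chi_u)\lesssim1/n$ for at least three quarters of the shifts. Hence some shift satisfies both this and \eqref{eq:critics} for all $j$. Using that shift in \eqref{eq:multi}, and $\sum_j\lambda_j\lesssim1$, we obtain \eqref{eq:norming} with weights $C\lambda_j$ and error $C(n^{-1/2}+\sum_j\lambda_jw_je_j)$.

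The union over $u$ adds $O(\log n)$ to each log-cardinality. After summing over $\alpha$ and $k$, Proposition \ref{prop:basic} bounds the risk by $C\sum_hv_h\ep(h)+C\sqrt{\log n/n}$. The last term is $O(\rho_n)$ because $\gamma<d/2$. Now apply \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(i)]
Put $\Gamma=n\rho_n'^2\in[1,n]$. Choose dyadic numbers $h_1\le h_2$ with $h_1\asymp\Gamma^{-1/(t-2)}$ and $h_2\asymp\Gamma^{-1/(d-2)}$. The definition of $\rho_n'$ gives
\begin{equation}\label{eq:ends}
h_1^\beta\lesssim\rho_n',\qquad h_2^{s^a}\lesssim\rho_n'.
\end{equation}
For each power of two $h\in[h_1,2]$, choose a dyadic $\delta_h\le h$ with $\delta_h\asymp(h/\Gamma)^{1/(t-1)}$. Then $\delta_h\gtrsim\delta_{h_1}\asymp h_1\gtrsim1/n$ and $\delta_{h_2}\asymp h_2^{(d-1)/(t-1)}$. Let $\omega=\min_h\delta_h$.

Let $\xi$ have a smooth density supported in $[-1,1]$, and let $\theta_h(x)=(\theta_{h,i}(x))_{i\in\Z}$ be the law of $\lfloor(x+\delta_h\xi)/h\rfloor$. For $h\le1$, the map $\psi=\theta_h\otimes\theta_{2h}$ satisfies the assumptions of Lemma \ref{lem:smooth} with $\delta=\delta_h$. Denote its features by $\Psi_{h,u}$. For $\|f\|_{C^1}\le1$ put
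\[
f_h(x)=\sum_{i\in\Z^d}f(u+hi)\prod_b\theta_{h,i_b}(x_b-u_b).
\]
For $h<1$, the function $f_h-f_{2h}$ is a combination of the entries of $\Psi_{h,u}$ with coefficients $f(u+hi)-f(u+2hi')$. These are $O(h)$ unless the entry vanishes identically. Likewise, $f_1$ is a combination of the entries of $\Psi_{1,u}$ with bounded coefficients. The function $f-f_{h_1}$ is bounded by $Ch_1$, and it is $C$-Lipschitz because $\delta_{h_1}\asymp h_1$. Thus, for every $u$,
\[
W^1(P_g,P_{g'})\lesssim\sum_{h_1\le h\le1}h\,|(P_g-P_{g'})\Psi_{h,u}|_1+h_1\sup_{f\in\mathcal V}(P_g-P_{g'})f,
\]
where $\mathcal V$ is the set of $h_1^{-1}$-Lipschitz functions bounded by $1$. We choose critics for three kinds of terms.

\emph{The last term.} By \cite{kt}, $\cG$ has an $h_1^\beta$-net of log-cardinality $O(h_1^{-t})$. For each pair of net points, keep a function in $\mathcal V$ that attains the supremum, and its negative. The contribution to the error in \eqref{eq:norming} is $O(h_1^\beta)$. The stochastic term in Proposition \ref{prop:basic} is of order at most $(h_1^{2-t}/n)^{1/2}\asymp\rho_n'$.

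\emph{The levels $h\ge h_2$.} Use the full critic sets for all shifts. The stochastic term is at most $Ch\sqrt{(h^{-d}+\log n)/n}\lesssim\rho_n'\sqrt{\log n}$.

\emph{The levels $h_1\le h<h_2$.} Use Lemmas \ref{lem:smooth} and \ref{lem:critics} with $w=C\log n$, and take the union over all shifts. For large $C$, every pair $g,g'$ has a shift that works at all levels. Since $h\delta_h^{1-t}\asymp\Gamma$, the stochastic term is at most $Cn^{\tau/2}\rho_n'\sqrt{\log n}$. The error is at most $Cw$ times
\[
\delta_h^{\beta+a}(\delta_h/h)^{(t-1)/2}+\delta_h^{2\beta}/h+1/n.
\]
Up to constants, the first two summands are monotone in $h$, so it suffices to check the endpoints. At $h_1$ both are $O(h_1^\beta)$. At $h_2$ they have the orders $h_2^{s^a}$ and $h_2^{2\beta(d-1)/(t-1)-1}$. For $t\ge3$,
\[
\frac{2(d-1)}{t-1}-\frac{d-2}{t-2}=1+\frac{(d-t)(t-3)}{(t-1)(t-2)}\ge1.
\]
So the latter order is at most $h_2^{\beta(d-2)/(t-2)}\asymp h_1^\beta$. By \eqref{eq:ends}, the error is $O(\rho_n'\log n)$.

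There are $O(\log n)$ levels, and Proposition \ref{prop:basic} gives the claim.
\end{proof}

\section{Proofs of the lower bounds}

Multiplying the generators by a constant changes $W^\gamma$ by bounded factors. It therefore suffices to construct local generators with bounded $C^\beta$-norms. As $\risk_n(\nu)$ is non-increasing in $n$, we may take $n$ large. Unused output coordinates are zero, and unused latent coordinates are independent and uniform.

Fix a smooth non-zero $\phi:\R\to[0,1]$ with compact support in $(0,1)$. For a cube $Q$ of any dimension, let $\Phi_Q$ be the tensor power of $\phi$, rescaled to $Q$.

\begin{lem}\label{lem:fano}
Let $N\ge3$ and let $\mathbf O$ be an orthogonal $N\times N$ matrix. Suppose that $P_\sigma$, $\sigma\in[-1,1]^N$, belong to the model and satisfy
\[
W^\gamma(P_\sigma,P_{\sigma'})\ge\lambda\,|\mathbf O(\sigma-\sigma')|_1,\qquad n\,\chi^2(P_\sigma,P_0)\le N/4.
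\]
Then $\risk_n(\nu)\gtrsim\lambda N$.
\end{lem}

\begin{proof}
The set $\{x:|\mathbf Ox|_1\le N/8\}$ has volume $(N/4)^N/N!\le2^N\exp(-N)$. So a maximal $N/8$-separated subset of $[-1,1]^N$ for the norm $|\mathbf O\cdot|_1$ has at least $\exp(N)$ points. Under the uniform prior on this subset, the mutual information is at most $n\sup_\sigma\chi^2(P_\sigma,P_0)\le N/4$. By Fano's inequality, every test errs with probability at least $1/2$.
\end{proof}

The next bound is standard (cf.\ \cite{chae,nwb,ty}). We include a proof for the present class.

\begin{lem}\label{lem:unif}
For the uniform latent law, $\risk_n(\nu)\gtrsim r_n(\beta,t)\vee n^{-1/2}$.
\end{lem}

\begin{proof}
Let $R_\sigma=c_1\ep\sum_Q\sigma_Q\Phi_Q$, where $Q$ runs over the $N=h^{-t}$ $h$-cubes of $[0,1]^t$, $\ep\le h^\beta$, and $c_1$ is small. For $(V,W)\in[0,1]\times[0,1]^{t-1}$ let $X_0$ solve
\begin{equation}\label{eq:implicit}
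X_0+R_\sigma(X_0,W)=V.
\end{equation}
We have $\|R_\sigma\|_{C^\beta}\le1$ and $|\partial_1R_\sigma|\le1/2$. By implicit differentiation, $X_0$ is a function of $(V,W)$ with bounded $C^\beta$-norm. The density of $(X_0,W)$ is $1+\partial_1R_\sigma$, so $\chi^2(P_\sigma,P_0)\lesssim c_1^2\ep^2/h^2$. The critics $c\sum_Q\pm h^{\gamma+1}\partial_1\Phi_Q$ give $W^\gamma(P_\sigma,P_{\sigma'})\gtrsim c_1\ep h^{\gamma-1+t}|\sigma-\sigma'|_1$. Apply Lemma \ref{lem:fano} with $h\asymp n^{-1/(2\beta+t-2)}$ and $\ep=h^\beta$, and again with $h=1/2$ and $\ep=2^{-\beta}n^{-1/2}$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $D$ be an integer with $t<D\le\min\{d,m-t+1\}$. Either let $\cZ=\cZ_p$ and put $a=0$, or let $\cZ=\cZ^a$ and put $\vartheta=1/2$. Let
\[
s=(\beta+a)\frac{D-1}{t-1}+\vartheta(D-t).
\]
Then $\sup_{\nu\in\cZ}\risk_n(\nu)\gtrsim r_n(s,D)$. Moreover, one $\nu\in\cZ$ satisfies $\risk_n(\nu)\gtrsim r_n(s,D)/\log^2n$ for all $n$.
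\end{prop}

\begin{proof}
For an integer $k$ put
\[
h=2^{-(t-1)k},\qquad\delta=2^{-(D-1)k},\qquad M=(h/\delta)^{t-1}=h^{t-D}.
\]
Given $n$, take the least $k$ with $nh^{2s+D-2}\le1$. We use $D+t-1$ latent coordinates, namely $V\in[0,1]$, $W,U\in[0,1]^{t-1}$ and $Y\in[0,1]^{D-t}$.

\emph{Step 1: the latent law.} Let $I\subset[1/8,1/4]$ be a dyadic interval with $|I|\ge4h$. Let $B$ run over the $h$-cubes in $I\times[1/8,1/4]^{t-2}$ whose lower corners lie in $4h\Z^{t-1}$. Each $B$ consists of $M$ cubes $B_1,\dots,B_M$ of side $\delta$. The range of $Y$ consists of $M$ cubes $G_1,\dots,G_M$ of side $h$.

If $\cZ=\cZ_p$ with $p\le2$, let $O$ be the $M\times M$ identity matrix and $\Lambda=M^{1/p}$. Otherwise let $O$ be an orthogonal matrix with entries $\pm M^{-1/2}$, which exists because $M$ is a power of two, and let $\Lambda=M^{1/2}\delta^a$. In all cases
\begin{equation}\label{eq:amp}
\delta^\beta\Lambda/M=h^s.
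\end{equation}
Define
\[
\tilde q(w,y)=c_0\Lambda\sum_{B,j,l}O_{jl}\,\Phi_{B_l}(w)\Phi_{G_j}(y),\qquad q=1+\tilde q-\int\tilde q.
\]
In the first case, $\tilde q\ge0$ and $\|\tilde q\|_{L^p}^p\le c_0^p|I|$. In the second, $|\tilde q|\le c_0$, and $\|\tilde q\|_{C^a}\lesssim c_0$ if $a>0$. For small $c_0$, therefore, $q\ge1/2$ is the density of a law $\nu\in\cZ$. Under $\nu$, the pair $(V,U)$ is uniform and independent of $(W,Y)$.

\emph{Step 2: the generators.} Index $\sigma\in[-1,1]^N$ by the triples $(i,B,l)$ with $0\le i<1/h$, so that $N\asymp|I|h^{-D}$. For $w_1\le1/2$ put
\[
R_\sigma(x,w)=c_1\delta^\beta\sum_{i,B,l}\sigma_{iBl}\,\phi(x/h-i)\,\Phi_{B_l}(w).
\]
Extend $R_\sigma$ so that it is odd under the reflection $w_1\mapsto1-w_1$. Fix a smooth $\psi:[0,1]\to[0,1]$ with $\psi(w)=\psi(1-w)$, and $\psi(w)=w$ on $[0,1/4]$. The output is $(X_0,X',Y)$, where $X_0$ solves \eqref{eq:implicit} and
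\[
X'=(\psi(W_1),W_2,\dots,W_{t-1})+2hU.
\]
For small $c_1$ we again have $\|R_\sigma\|_{C^\beta}\le1$ and $|\partial_1R_\sigma|\le1/2$, because $\delta\le h$. So each component has bounded $C^\beta$-norm and uses at most $t$ latent coordinates.

\emph{Step 3: the densities.} Let $\mathsf k(x'|w)$ be the conditional density of $X'$. The output has the density
\[
p_\sigma(x,x',y)=\int\big(1+\partial_1R_\sigma(x,w)\big)\,\mathsf k(x'|w)\,q(w,y)\,dw.
\]
Under the reflection, $\mathsf k$ is even and $R_\sigma$ is odd. Hence the constant part of $q$ contributes nothing to $p_\sigma-p_0$. The function $\tilde q$ vanishes for $w_1>1/4$. The sets $B^+=B+[0,2h]^{t-1}$ are disjoint, and $p_\sigma=p_0$ unless $x'$ lies in one of them. For $x\in[ih,(i+1)h]$, $x'\in B^+$ and $y\in G_j$, \eqref{eq:amp} gives
\begin{equation}\label{eq:density}
(p_\sigma-p_0)(x,x',y)=c_2c_1h^{s-1}\,\phi'(x/h-i)\,\Phi_{G_j}(y)\sum_lO_{jl}\,\sigma_{iBl}\,\mu_{Bl}(x').
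\end{equation}
Here $c_2>0$ is a constant, and
\[
\mu_{Bl}(x')=\frac{\int\Phi_{B_l}^2(w)\,\one\{x'-w\in[0,2h]^{t-1}\}\,dw}{\int\Phi_{B_l}^2(w)\,dw}\in[0,1].
\]
On the middle cube $B^\circ=B+(h,\dots,h)$, all $\mu_{Bl}$ equal $1$.

\emph{Step 4: information and separation.} For $x'\in B^+$, the cube $x'-[0,2h]^{t-1}$ lies in $[0,1/4]^{t-1}$, so $p_0\ge1/2$ there. By orthogonality, the squares of the sums in \eqref{eq:density} add up over $j$ to at most $M$. Hence
\[
n\,\chi^2(P_\sigma,P_0)\le Cc_1^2\,nh^{2s-2+D}N\le N/4
\]
for small $c_1$. The critics
\[
c\,h^\gamma\sum_{i,B,j}\pm\,\phi'(x/h-i)\,\Phi_{B^\circ}(x')\,\Phi_{G_j}(y)
\]
have $C^\gamma$-norm at most $1$ for small $c$. With suitable signs, \eqref{eq:density} gives
\[
W^\gamma(P_\sigma,P_{\sigma'})\gtrsim h^{s-1+\gamma+D}\,|\mathbf O(\sigma-\sigma')|_1,
\]
where $\mathbf O$ is block diagonal with one block $O$ for each $(i,B)$. Lemma \ref{lem:fano} yields
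\[
\risk_n(\nu)\gtrsim|I|\,h^{s+\gamma-1}\asymp|I|\,r_n(s,D).
\]
The choice $I=[1/8,1/4]$ proves the first claim.

\emph{Step 5: one law for all $n$.} For all large $k$, choose non-overlapping dyadic intervals $I_k\subset[1/8,1/4]$ with $|I_k|\asymp k^{-2}$. Let $\tilde q_k$ be the function of Step 1 for $k$ and $I_k$, and put $q=1+\sum_k(\tilde q_k-\int\tilde q_k)$. The $\tilde q_k$ have disjoint supports, so for small $c_0$ this is again the density of a law in $\cZ$, with $q\ge1/2$. At stage $k$, the function $R_\sigma$ is supported in $\{w_1\in I_k\cup(1-I_k)\}$, where all other $\tilde q_{k'}$ vanish. Steps 2--4 are therefore unchanged. Since $k\asymp\log n$, the second claim follows.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii) of Theorems \ref{thm:rough} and \ref{thm:smooth}]
The uniform law belongs to $\cZ_p$ and to $\cZ^a$. Combine Lemma \ref{lem:unif} with Proposition \ref{prop:lower} for $D=d$.
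\end{proof}

\begin{proof}[Proof of \eqref{eq:rate} and Corollary \ref{cor:w1}]
Put $\mu=(\beta+\kappa)/(t-1)$. For $\cZ_p$, the number $s$ in Proposition \ref{prop:lower} equals $\beta+(D-t)\mu$. So the exponent of $r_n(s,D)$ is
\[
\frac{(\beta+\gamma-1)+(D-t)\mu}{(2\beta+t-2)+(D-t)(2\mu+1)}.
\]
For every $D>t$, this is smaller than the exponent of $r_n(\beta,t)$ if and only if
\[
\frac\mu{2\mu+1}<\frac{\beta+\gamma-1}{2\beta+t-2},
\]
that is, if and only if $\gamma>\gamma_p$. It is smaller than $1/2$ if and only if $\gamma<D/2$. With $D=d$ this gives \eqref{eq:rate}.

For $p=1$ we have $\gamma_p<1<d/2$ and $s_p/(2s_p+d-2)=\beta/(2\beta+\theta)$, so part (i) follows from Theorem \ref{thm:rough}. The condition in part (ii) says that $\gamma_p\ge1$. If it holds, apply Theorem \ref{thm:rough}(i) and Lemma \ref{lem:unif}. If it fails, apply Proposition \ref{prop:lower} with $D=t+1$.
\end{proof}

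\end{document}
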